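\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\app}{\mathrm{app}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Roll the Dice, Ask Once:\\ Polylogarithmic Distortion and the Need for Adaptivity\\ in Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social choice mechanism sees how $n$ agents rank $m$ alternatives, and may query each agent for a few of her values, which are non-negative but otherwise unrestricted. With a constant number of queries per agent, deterministic mechanisms have polynomial \emph{distortion}, and only polynomial guarantees were known for randomized ones. We give a randomized mechanism with distortion $O((\log m/\log\log m)^2)$ that makes a \emph{single} query per agent, and another with distortion $O(\log^3 n)$ for any $m$. With any constant number of queries, we prove a lower bound of $\Omega(\log m/\log\log m)$.

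Our mechanisms choose each question in light of the answers of other agents, and we determine how much of this adaptivity is needed. For any constant number $r$ of rounds, in the worst case over $m$, the optimal randomized distortion is $\Theta(n^{1/(r+2)})$, whether each agent answers one query or $n^{O(1)}$ of them. The optimal deterministic distortion is $\Theta(n^{1/(r+1)})$ for any budget between $r+1$ and $n^{O(1)}$ queries. We also confirm, for social choice, the conjecture of Amanatidis, Birmpas, Filos-Ratsikas and Voudouris that going beyond their two-query mechanism requires adaptivity.
\end{abstract}

\section{Introduction}

Rankings tell us which alternatives an agent prefers, but not by how much. The \emph{distortion} of a voting rule \citep{PR06} is the factor of social welfare that it may lose as a result. \citet{ABFV21} proposed to reduce this loss by asking each agent for her numerical values for a few alternatives. Such questions are harder to answer than a request for a ranking, so one would like their number not to grow with the size of the election.

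This goal was taken up by \citet{ABFV24}. They obtained distortion $O(\sqrt n)$ for matching problems with two queries per agent, and distortion $O(\sqrt m)$ for general social choice with $n$ agents and $m=\Omega(n)$ alternatives. They also showed that every deterministic social choice mechanism with a constant number $\lambda$ of queries has distortion $\Omega(m^{1/\lambda})$. \citet{ES25} later matched this bound. For deterministic mechanisms, then, a constant number of queries means polynomial distortion.

The two-query mechanism makes no use of two resources that add nothing to the number of questions an agent must answer. It tosses no coins, and it fixes all its questions before hearing any answer. Its authors conjectured that adaptivity would be necessary both for handling $m=o(n)$ and for reaching the lower bound when $\lambda\ge3$. As for coins, \citet{AFV26} recently showed that they bring the one-query distortion of One-Sided Matching down to $\Theta(\log n/\log\log n)$. That mechanism builds its outcome one agent--item pair at a time, which has no counterpart when a single winner must serve everybody. For general social choice we are not aware of any earlier subpolynomial guarantee with a constant number of queries. We therefore ask:

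\begin{quote}
\emph{How far can randomization and adaptivity take us if each agent is asked only once?}
\end{quote}

\subsection{Results and Technical Overview}

Together, the two resources make the distortion polylogarithmic. With a constant number of queries, neither does so alone. None of our upper bounds assumes that the values are normalized.

\paragraph{One query suffices.}
Our first mechanism is randomized, makes at most one query per agent, and has distortion $O((\log m/\log\log m)^2)$ (Corollary~\ref{cor:main}). In the other direction, every randomized mechanism with $\lambda$ queries per agent has distortion $\Omega(\log m/(2^{\lambda}\log\log m))$, even for values in $\{0,1\}$ (Corollary~\ref{cor:lower}).

For constant $\lambda$, a quadratic gap remains between these two bounds. Both follow from a finer tradeoff, which we determine up to a constant factor. Let $\vmax$ be the largest value of any agent for any alternative, and consider guarantees of the form
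\[
\OPT\le D\cdot\E[\text{welfare of the winner}]+\Delta\cdot\vmax .
\]
For constant $\lambda$ and $2\le D\le c_\lambda\log m/\log\log m$, where $c_\lambda>0$ depends only on $\lambda$, the smallest achievable $\Delta$ is $\Theta((\log m/\log D)^2)$, and one query attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Moreover, for any constant $\delta>0$, one query achieves $D=1+\delta$ with $\Delta=O(\log^2m)$. Thus one query gives nearly optimal welfare whenever the optimum is much larger than $\vmax\log^2m$.

The mechanism visits agents in random order and keeps multiplicative weights on the alternatives. It asks each agent about a random quantile of her ranking, measured by the current weights. Each answer serves as an upper bound on the agent's values for the alternatives just below the queried one. On average under the current weights, these upper bounds are nearly exact.

\paragraph{Tight bounds for few rounds.}
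Suppose that the queries must be made in $r$ batches, each depending only on the answers to earlier batches. Table~\ref{tab} gives the optimal distortion for every constant $r$. In terms of $n$, a randomized mechanism gains only a constant factor from asking polynomially many questions instead of one, and randomization is worth exactly one extra round. With more rounds, one query gives distortion $O(\log^3n)$ for any number of alternatives. For any budget between $1$ and $n^{O(1)}$ queries, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for distortion polylogarithmic in $n$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Mechanisms & Queries per agent & Alternatives & Optimal distortion\\
\midrule
Randomized & $1\le\lambda\le n^{O(1)}$ & worst case & $\Theta(n^{1/(r+2)})$\\
Deterministic & $r+1\le\lambda\le n^{O(1)}$ & worst case & $\Theta(n^{1/(r+1)})$\\
Deterministic & $r+1\le\lambda\le O(1)$ & any given $m$ & $\Theta(\min\{n^{1/(r+1)},m^{1/r}\})$\\
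\bottomrule
\end{tabular}
\caption{Distortion with a constant number $r\ge1$ of rounds (Corollary~\ref{cor:table}). In the first two rows, the worst case already occurs for $m$ polynomial in $n$.}\label{tab}
\end{table}

The last row proves both parts of the conjecture of \citet{ABFV24} for social choice. Non-adaptive deterministic mechanisms with a constant number $\lambda\ge2$ of queries have optimal distortion $\Theta(\min\{\sqrt n,m\})$. For growing $m$, this is $\omega(\sqrt m)$ when $m=o(n)$, and it is $\Theta(\sqrt m)$ when $m=n$, however large the constant $\lambda$ is.

The randomized upper bound builds on the sufficiently representative sets of \citet{ABFV24}. We would like to compute smaller and smaller representative sets, each for the agents who gave a high answer about the previous one. With one query, however, we learn who these agents are only by using them up, and a set that represents a sample need not represent anybody else. We therefore give each unqueried agent her own set, namely the one that we would have computed had she been in the sample and given a high answer. An exact sampling identity transfers the guarantees from the sample to these agents.

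\paragraph{Roadmap.}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:one} treats mechanisms with no limit on the number of rounds, and Section~\ref{sec:rounds} treats $r$ rounds. Section~\ref{sec:open} lists what remains open.

\subsection{Additional Related Work}

See \citet{AFSV21} for a survey of distortion. Without queries, the optimal randomized distortion for unit-sum values is $\Theta(\sqrt m)$ \citep{BCHLPS15,EKPS22}. \citet{CF24} gave a randomized mechanism with distortion $O(\log m)$ that makes $O(\log m)$ queries per agent, and showed that deterministic mechanisms need $\Omega(\log m)$ queries for constant distortion. \citet{AFV26} showed that $O(\log m)$ queries also suffice.

Earlier positive results with a single query restrict the values. \citet{CF24} draw them independently from a known distribution. \citet{BKP26} assume unit-sum values and many more agents than alternatives, and obtain distortion close to $1$ from $\tilde O(m)$ non-adaptive queries in total. Rounds of interaction have been studied for metric distortion by \citet{CCW26}, and \citet{HKPTW23} separate adaptive from non-adaptive elicitation in approval-based committee elections.

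We borrow several tools. \citet{AFV26} learn the scale of the values from a random set of agents in their one-query matching mechanism, and they steer queries by weights on the alternatives in their deterministic voting mechanism. \citet{BKP26} sample ranks harmonically, which resembles our rule when the weights are uniform. A random value threshold appears in \citet{CF24}, and blocks of geometrically growing size are standard in lower bounds in this area. Section~\ref{sec:one} uses the multiplicative weights method \citep{AHK12} with an online-to-batch conversion \citep{CCG04}. Section~\ref{sec:rounds} uses the stable lotteries of \citet{CJMW20} and the double counting behind the sampling lemma of \citet{GW01}.

\section{Preliminaries on Social Choice, Mechanisms, and Distortion}\label{sec:prelim}

There is a set $\N$ of $n\ge2$ agents and a set $\A$ of $m\ge2$ alternatives. Agent $i$ has a valuation $v_i:\A\to\mathbb R_{\ge0}$ and a strict ranking $\succ_i$, such that $x\succ_i y$ implies $v_i(x)\ge v_i(y)$. The social welfare of $x$ is $\SW(x)=\sum_i v_i(x)$. We write $x^*$ for a fixed optimal alternative, $\OPT=\SW(x^*)$, and $\vmax=\max_{i,x}v_i(x)$. Logarithms without a subscript are in base $2$.

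A mechanism receives the rankings, makes queries, and returns an alternative. The query $(i,x)$ reveals $v_i(x)$. A \emph{$\lambda$-query} mechanism makes at most $\lambda$ queries to each agent in every execution. An \emph{$r$-round} mechanism makes its queries in at most $r$ batches, and chooses each batch before seeing any answer in it. The case $r=1$ is called \emph{non-adaptive}. A randomized mechanism may randomize both its queries and its output.

\begin{definition}
A mechanism is \emph{$(D,\Delta)$-efficient} if on every instance its output $y$ satisfies
\[
\OPT\le D\cdot\E[\SW(y)]+\Delta\cdot\vmax .
\]
Its \emph{distortion} is the least $D$ for which it is $(D,0)$-efficient. Both parameters may depend on $n$ and $m$. A bound stated in terms of only one of $n$ and $m$ refers to the worst case over the other.
\end{definition}

\begin{lemma}\label{lem:mix}
If there is a $(D,\Delta)$-efficient one-query mechanism with $r\ge1$ rounds, then there is a one-query mechanism with $r$ rounds and distortion at most $D+\Delta$.
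\end{lemma}
\begin{proof}
Run the given mechanism with probability $D/(D+\Delta)$. Otherwise, query every agent about her favorite alternative and return the one with the largest answer, whose welfare is at least $\vmax$.
\end{proof}

Both of our mechanisms need an upper bound on the values, which they obtain by \emph{calibration at rate $\varepsilon$}. Put each agent in a set $S$ independently with probability $\varepsilon$, query the members of $S$ about their favorite alternatives, and let $\tau\le\vmax$ be the largest answer ($\tau=0$ if $S=\emptyset$). The \emph{calibrated values} are
\[
u_i(x)=\min\{v_i(x),\tau\}\ \text{ for } i\notin S,\qquad u_i(x)=0\ \text{ for } i\in S .
\]
They lie in $[0,\tau]$, they are consistent with the rankings, and $U(x):=\sum_iu_i(x)$ is at most $\SW(x)$. No query is needed to learn a calibrated value of a member of $S$. So we can calibrate and then learn one calibrated value per agent, using one query per agent in total. If $\tau=0$, then $U\equiv0$ and our mechanisms return an arbitrary alternative.

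\begin{lemma}\label{lem:cal}
After calibration at rate $\varepsilon$, we have $\E[U(x^*)]\ge(1-\varepsilon)\OPT-\vmax/\varepsilon$.
\end{lemma}
\begin{proof}
The agents outside $S$ have expected total value $(1-\varepsilon)\OPT$ for $x^*$. Order the agents by non-increasing value for their favorite alternatives. Capping at $\tau$ affects only agents who precede all members of $S$. Their expected number is at most $\sum_{j\ge1}(1-\varepsilon)^j\le1/\varepsilon$, and each loses at most $\vmax$.
\end{proof}

\section{A One-Query Mechanism with Polylogarithmic Distortion}\label{sec:one}

A query about $x$ bounds the agent's value for everything that she ranks below $x$. We first cut each ranking into a few intervals on which this bound is accurate on average.

\begin{definition}
Let $b>1$, let $L\ge2$ be an integer, and let $\mu$ be a distribution on $\A$ with full support. For an agent $i$, put $F(x)=\mu(\{y:y\succeq_i x\})$. The \emph{$\mu$-cells} of $i$ are
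\[
C_j=\{x: b^{-j}<F(x)\le b^{1-j}\}\quad(1\le j<L),\qquad C_L=\{x:F(x)\le b^{1-L}\}.
\]
They partition $\A$. For $x\in C_j$, the \emph{rounded value} $\bar u_i(x)$ is the calibrated value of $i$ for her favorite alternative in $C_j$.
\end{definition}

\begin{lemma}\label{lem:cells}
We have $\bar u_i\ge u_i$ pointwise, and
$\E_{x\sim\mu}[\bar u_i(x)]\le b\cdot\E_{x\sim\mu}[u_i(x)]+b^{1-L}\max_xu_i(x)$.
\end{lemma}
\begin{proof}
The first statement is immediate. For every $s\ge0$, the set $\{x:F(x)\le s\}$ has mass at most $s$. In particular, $C_L$ contributes at most $b^{1-L}\max_xu_i(x)$ to the expectation.

Fix $z>0$ and let $\alpha=\mu(\{x:u_i(x)\ge z\})$. Suppose that $x\in C_j$ with $j<L$, and that $\bar u_i(x)\ge z$. The favorite $x'$ of $i$ in $C_j$ has value at least $z$, so $\alpha\ge F(x')>b^{-j}\ge F(x)/b$. Hence the set $\{x\notin C_L:\bar u_i(x)\ge z\}$ has mass at most $b\alpha$. Integrating over $z$ completes the proof.
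\end{proof}

\subsection{The Mechanism}

\textsc{Weights-OneQuery} (Mechanism~\ref{alg:weights}) asks each visited agent about one random cell, and raises the weight of that whole cell according to her answer.

\begin{algorithm}[ht]
\caption{\textsc{Weights-OneQuery}$(b,\varepsilon)$}\label{alg:weights}
\begin{algorithmic}[1]
\State Calibrate at rate $\varepsilon$; let $T=\lfloor\varepsilon n\rfloor$ and $L=2+\lceil\log_b(m/\varepsilon)\rceil$
\State If $T=0$ or $\tau=0$, return any alternative
\State Set $w(x)=1$ for all $x\in\A$, and draw a uniformly random order $i_1,\dots,i_n$ of $\N$
\For{$t=1,\dots,T$}
\State Let $\mu_t$ be the distribution proportional to $w$, and let $C_1,\dots,C_L$ be the $\mu_t$-cells of $i_t$
\State Draw $j\in\{1,\dots,L\}$ uniformly; if $C_j=\emptyset$, go to the next $t$
\State Learn the calibrated value $a$ of $i_t$ for her favorite alternative in $C_j$
\State Multiply $w(x)$ by $1+(b-1)a/\tau$ for every $x\in C_j$
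\EndFor
\State Draw $t\in\{1,\dots,T\}$ uniformly, and \Return $y\sim\mu_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1<D\le m$ and $\delta=\min\{1,D-1\}$. With $b=D^{1/4}$ and $\varepsilon=\delta/12$, \textsc{Weights-OneQuery} is a $(D,\Delta)$-efficient one-query mechanism, where
\[
\Delta=O\bigl((\log m/\log D)^2\bigr)\ \text{ if } D\ge2,\qquad
\Delta=O\bigl(\delta^{-3}\log m\,\log(m/\delta)\bigr)\ \text{ if } D<2 .
\]
\end{theorem}

\begin{proof}
Each agent is visited at most once, so this is a one-query mechanism. If $T=0$, then $\OPT\le n\vmax\le\vmax/\varepsilon$ and we are done. Otherwise $n/T\le2/\varepsilon$. Condition on the calibration, and assume for now that $\tau>0$. Let $W=\sum_xw(x)$.

Consider step $t$, conditioned on the earlier steps and on $i_t=i$. The cell containing $x^*$ is drawn with probability $1/L$. By concavity, $\ln(1+(b-1)z)\ge z\ln b$ for $z\in[0,1]$. So the expected increase of $\ln w(x^*)$ is at least
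\begin{equation}\label{eq:gain}
\frac{\ln b}{L\tau}\,\bar u_i(x^*)\ge\frac{\ln b}{L\tau}\,u_i(x^*).
\end{equation}
By $\ln(1+z)\le z$ and Lemma~\ref{lem:cells}, the expected increase of $\ln W$ is at most
\begin{equation}\label{eq:total}
\frac{b-1}{L\tau}\,\E_{x\sim\mu_t}[\bar u_i(x)]
\le\frac{b-1}{L\tau}\Bigl(b\,\E_{x\sim\mu_t}[u_i(x)]+b^{1-L}\max_xu_i(x)\Bigr).
\end{equation}

We now average over the order. The agent $i_t$ is uniform in $\N$, so $\E[u_{i_t}(x^*)]=U(x^*)/n$ and $\E[\max_xu_{i_t}(x)]\le\sum_xU(x)/n\le m\,\OPT/n$. Given the earlier steps, $\mu_t$ is fixed and $i_t$ is uniform among at least $(1-\varepsilon)n$ agents. Since values are non-negative, the conditional expectation of $\E_{x\sim\mu_t}[u_{i_t}(x)]$ is at most $\E_{x\sim\mu_t}[U(x)]/((1-\varepsilon)n)$.

Initially $w(x^*)=1$ and $W=m$, and at the end $w(x^*)\le W$. Summing \eqref{eq:gain} and \eqref{eq:total} over $t$ thus gives
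\[
\frac{T\ln b}{nL\tau}\,U(x^*)\le\ln m+\frac{T(b-1)}{nL\tau}\Bigl(\frac{b}{1-\varepsilon}\,\E[U(y)]+b^{1-L}m\,\OPT\Bigr).
\]
Using $(b-1)/\ln b\le b$ and $b^{2-L}m\le\varepsilon$, we obtain
\[
U(x^*)\le\frac{b^2}{1-\varepsilon}\,\E[\SW(y)]+\varepsilon\,\OPT+\frac{2L\log_bm}{\varepsilon}\,\vmax .
\]
This also holds when $\tau=0$. Averaging over the calibration and applying Lemma~\ref{lem:cal},
\[
(1-2\varepsilon)\OPT\le\frac{b^2}{1-\varepsilon}\,\E[\SW(y)]+\frac{1+2L\log_bm}{\varepsilon}\,\vmax .
\]
Now $(1-2\varepsilon)(1-\varepsilon)\ge1-\delta/4$, and $(1-\delta/4)^2D\ge(1-\delta/2)(1+\delta)\ge1$. Hence $b^2/((1-2\varepsilon)(1-\varepsilon))\le D$, and the theorem holds with $\Delta=2(1+2L\log_bm)/\varepsilon$.
\end{proof}

Taking $D=\max\{2,\log m\}$ and applying Lemma~\ref{lem:mix}, we get our first main result.

\begin{corollary}\label{cor:main}
There is a randomized one-query mechanism with distortion $O((\log m/\log\log m)^2)$.
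\end{corollary}

\subsection{The Additive Term Is Optimal}

The term $\Delta$ has two logarithmic factors. One is the price of guessing the right cell, and the other is the number of right guesses needed to single out one alternative. We show that both are necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ such that the following holds. Let $\lambda\ge1$ and $D\ge2$ satisfy $2^\lambda D\le c\log m/\log D$. Then every $(D,\Delta)$-efficient randomized $\lambda$-query mechanism has
\[
\Delta\ge c\cdot2^{-\lambda}(\log m/\log D)^2 .
\]
This holds for any number of rounds, even if $n=\lfloor\sqrt m\rfloor$ and all values are $0$ or $1$.
\end{theorem}

\begin{proof}
Let
\[
b=(32D)^2,\qquad R=\Bigl\lfloor\frac{\ln n}{4\ln b}\Bigr\rfloor,\qquad
\sigma=\frac{R}{12\cdot2^\lambda b},\qquad K=\sigma bR=\frac{R^2}{12\cdot2^\lambda}.
\]
For small $c$, the hypothesis forces $m$ and $\log m/\log D$ to be large. As $\ln b\le12\ln D$, it follows that
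\begin{equation}\label{eq:R}
R\ge\frac{\log m}{200\log D}\ge\frac{2^\lambda D}{200c},\qquad K\ge\frac{RD}{2400c}.
\end{equation}
We also have $(2b)^R\le\sqrt n$ and $\sigma b^{R+1}\le Rn^{1/4}\le n$.

\emph{The instances.} For every agent $i$ and alternative $y$, independently draw a level $h_i(y)\in\{1,\dots,R+1\}$ with $\Pr[h_i(y)\le j]=\sigma b^j/n$ for $1\le j\le R$. Each agent ranks the alternatives by increasing level, breaking ties in a fixed way. Independently draw thresholds $\theta_i\in\{0,\dots,R\}$ with $\Pr[\theta_i\ge j]=b^{-j}$ for $0\le j\le R$. In the \emph{null instance}, $v_i(y)=1$ if $h_i(y)\le\theta_i$, and $v_i(y)=0$ otherwise. In the instance with $x$ \emph{planted}, we replace $\theta_i$ by
\[
\theta_i^x=\begin{cases}\theta_i+1&\text{if } h_i(x)=\theta_i+1\le R,\\ \theta_i&\text{otherwise.}\end{cases}
\]
Given the levels, $\Pr[\theta^x_i\ge j]=\Pr[\theta_i\ge j]$ for all $j$, except that this probability is $b^{1-j}$ when $j=h_i(x)\le R$. The hard distribution plants a uniformly random $x$.

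\emph{Welfare.} Given only $x$, the welfare $\SW(x)$ is binomial with mean
\[
n\sum_{j=1}^R\Pr[h_i(x)=j]\,b^{1-j}\in[\sigma(b-1)R,\ \sigma bR]\subseteq[K/2,K].
\]
In particular, $\E[\SW(x)^2]\le K^2+K\le2K^2$. Averaging over $h_i(x)$, we have $\Pr[\theta_i^x\ge j]\le b^{-j}(1+\sigma b^{R+1}/n)\le2b^{-j}$. For $y\ne x$, the level $h_i(y)$ is independent of $\theta_i^x$, so $\SW(y)$ is binomial with mean at most $2\sigma R=2K/b$. It follows that $\E[(\sqrt b)^{\SW(y)}]\le\exp(2K/\sqrt b)$. Summing over $y$ and applying Jensen's inequality,
\begin{equation}\label{eq:others}
\E\Bigl[\max_{y\ne x}\SW(y)\Bigr]\le\frac{\ln m+2K/\sqrt b}{\ln\sqrt b}\le200R+\frac{K}{16D}\le\frac K{8D},
\end{equation}
where we used \eqref{eq:R} and that $c$ is small. It remains to show that $x$ is hard to find.

\begin{claim}
Under the hard distribution, a deterministic $\lambda$-query mechanism returns $x$ with probability $p\le e^{-n}+2^{1-R}+(R+2)/\sqrt n$.
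\end{claim}

\begin{proof}
For $\mathbf a\in\{0,\dots,R\}^n$, let $s_{\mathbf a}(y)=|\{i:h_i(y)\le a_i\}|$, and let $\phi(\mathbf a)$ be the fraction of alternatives $y$ with $s_{\mathbf a}(y)\ge R$. For fixed $\mathbf a$, the number $m\phi(\mathbf a)$ is binomial with $m$ trials. By a union bound, its success probability is at most
\[
\psi(\mathbf a):=\sum_{I\subseteq\N,\ |I|=R}\ \prod_{i\in I}\frac{\sigma b^{a_i}}n .
\]
So $\E[e^{m\phi(\mathbf a)}]\le e^{2m\psi(\mathbf a)}$. There are at most $e^{nR}$ vectors $\mathbf a$. By Markov's inequality, with probability at least $1-e^{-n}$ the levels satisfy
\begin{equation}\label{eq:good}
\phi(\mathbf a)\le2\psi(\mathbf a)+n(R+1)/m\qquad\text{for all }\mathbf a .
\end{equation}
Fix such levels. Let $Q$ and $P_x$ denote probabilities over the thresholds in the null instance and in the instance with $x$ planted.

A query tests whether the threshold of an agent is at least some level. At any time, the answers so far say exactly that the threshold of each agent $i$ lies in some interval $[a_i,a_i')$, which is initially $[0,R+1)$. The probability of a partial transcript is the product of the probabilities of these intervals. If $a_i\ne h_i(x)$, the interval of $i$ is no more likely under $P_x$ than under $Q$. If $a_i=h_i(x)$, its probability is at most $b^{1-a_i}$ under $P_x$ and at least $b^{-a_i}/2$ under $Q$. Hence the transcript is at most $(2b)^{s_{\mathbf a}(x)}$ times as likely under $P_x$ as under $Q$.

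A query increases $s_{\mathbf a}(x)$ by at most one. Stop the mechanism as soon as $s_{\mathbf a}(x)=R$, if this ever happens. The event that it is stopped or returns $x$ is determined by the stopped transcript. Therefore
\[
P_x(\text{output } x)\le(2b)^R\bigl(Q(\text{output }x)+Q(s_{\mathbf a}(x)\ge R)\bigr),
\]
where from now on $\mathbf a$ is the vector at the end of the full execution. Averaging over $x$ and using \eqref{eq:good} and $m\ge n^2$,
\begin{equation}\label{eq:change}
\frac1m\sum_xP_x(\text{output }x)\le(2b)^R\Bigl(2\,\E_Q[\psi(\mathbf a)]+\frac{R+2}{n}\Bigr).
\end{equation}

Under $Q$, given the transcript so far, a query to $i$ at a level $j$ above her current lower endpoint $a$ is answered by $1$ with probability at most $b^{a-j}$. So a query to $i$ at most doubles $b^{a}$ in expectation, and it does not affect the intervals of other agents. For a fixed set $I$, the product of these quantities over $i\in I$, divided by $2$ for each query made to $I$, is therefore a supermartingale starting at $1$. This gives $\E_Q[\prod_{i\in I}b^{a_i}]\le2^{\lambda|I|}$, and hence
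\[
\E_Q[\psi(\mathbf a)]\le\binom nR\Bigl(\frac{\sigma2^\lambda}n\Bigr)^R\le\Bigl(\frac{e\sigma2^\lambda}R\Bigr)^R\le(4b)^{-R}.
\]
The claim follows from \eqref{eq:change} and $(2b)^R\le\sqrt n$.
\end{proof}

By \eqref{eq:R}, and since $R,D\le\log m$, we have $p\le1/(128D^2)$ for small $c$. By \eqref{eq:others} and the Cauchy--Schwarz inequality, a deterministic mechanism has expected welfare at most $K/(8D)+\sqrt{2K^2p}\le K/(4D)$. Averaging over the random bits gives the same bound for a randomized mechanism. Since $\vmax\le1$, efficiency implies $K/2\le\E[\OPT]\le K/4+\Delta$. Thus $\Delta\ge K/4$, and the theorem follows from \eqref{eq:R}.
\end{proof}

\begin{corollary}\label{cor:lower}
Every randomized $\lambda$-query mechanism has distortion $\Omega(\log m/(2^\lambda\log\log m))$.
\end{corollary}
\begin{proof}
Let $D=c\log m/(2^\lambda\log\log m)$. If $D<2$, the bound is trivial. Otherwise Theorem~\ref{thm:lower} applies and rules out $\Delta=0$.
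\end{proof}

\section{Tight Bounds for Few Rounds}\label{sec:rounds}

\textsc{Weights-OneQuery} talks to the agents one at a time, and its guarantee is weak when the alternatives are exponentially many. The mechanism of this section addresses both points.

\subsection{Representative Lotteries and the Mechanism}

An \emph{$\ell$-committee} is a list $B$ of $\ell$ alternatives, possibly with repetitions. We write $x\succ_iB$ if $i$ prefers $x$ to every member of $B$. The following randomized form of a sufficiently representative set always exists.

\begin{lemma}[\citealp{CJMW20}]\label{lem:lottery}
For every $Y\subseteq\N$ and integer $\ell\ge1$, there is a distribution $\Lambda(Y,\ell)$ over $\ell$-committees, depending only on the rankings, such that
$\sum_{i\in Y}\Pr_{B\sim\Lambda(Y,\ell)}[x\succ_iB]\le|Y|/\ell$ for every $x\in\A$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to respond to each distribution of $x$. Draw the members of $B$ independently from that same distribution. By symmetry, $x\succ_iB$ has probability at most $1/(\ell+1)$.
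\end{proof}

Fix one such distribution for every pair $(Y,\ell)$. For $s=1,\dots,\lceil\log n\rceil$, let
\[
k_s=\bigl\lceil(n2^{-s})^{1/(r+2)}\bigr\rceil,\qquad\text{and let}\quad Z=\sum_sk_s .
\]
Summing the geometric series and using $\ln n\le(r+2)n^{1/(r+2)}$ gives $Z=O(r\,n^{1/(r+2)})$.

\textsc{Rounds-OneQuery} (Mechanism~\ref{alg:rounds}) keeps a set $M_j$ of agents who have not yet been selected, and a pending question $q_i^j$ for each of them. The key step is line~\ref{line:impute}, which treats $i$ as if she belonged to $Y_j$.

\begin{algorithm}[ht]
\caption{\textsc{Rounds-OneQuery}$(r)$}\label{alg:rounds}
\begin{algorithmic}[1]
\State Draw $s$ with probability $k_s/Z$, and let $\ell_j=k_s^{\,r+1-j}$ for $j=0,\dots,r+1$
\State Calibrate at rate $1/2$; say that $i$ \emph{approves} $x$ if $u_i(x)\ge2^{-s}\tau$
\State Let $M_0=Y_0=\N$; for each $i$, let $q_i^0$ be her favorite in a committee drawn from $\Lambda(\N,\ell_0)$
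\For{$j=1,\dots,r$}
\State Select each agent of $M_{j-1}$ independently with probability $\frac1{r+1}$; let $M_j$ contain the rest
\State Learn $u_i(q_i^{j-1})$ for each selected $i$; let $Y_j$ be the set of selected $i$ who approve $q_i^{j-1}$
\For{each $i\in M_j$}
\State Draw $B\sim\Lambda(Y_j\cup\{i\},\ell_j)$ \label{line:impute}
\State Let $q_i^j$ be the worse, for $i$, of $q_i^{j-1}$ and her favorite in $B$
\EndFor
\EndFor
\State For $j=0,\dots,r$, let $y_j$ be a uniformly random entry of a committee drawn from $\Lambda(Y_j,\ell_j)$
\State \Return $y=y_j$ for a uniformly random $j\in\{0,\dots,r\}$
\end{algorithmic}
\end{algorithm}

Each agent is selected at most once. The questions $q_i^0$ do not depend on $\tau$, so the calibration can share a round with the first iteration. This is therefore a one-query mechanism with $r$ rounds.

\begin{theorem}\label{thm:rounds-upper}
For every $r\ge1$, there is a randomized one-query mechanism with $r$ rounds and distortion $O(r^3n^{1/(r+2)})$, for any number of alternatives. For $r=\lceil\log n\rceil$, this is $O(\log^3n)$.
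\end{theorem}

\begin{proof}
We analyze \textsc{Rounds-OneQuery} and then apply Lemma~\ref{lem:mix}. Condition on $s$ and on the calibration, and assume for now that $\tau>0$. Let $\app_s(x)$ be the number of agents who approve $x$, and let
\[
N_j=\{i\in M_j: i\text{ approves } q_i^j\}.
\]
The mechanism does not know these sets. They are nested, because pending questions only move down the rankings. Let $O_j$ be the set of agents $i\in M_j$ who approve $x^*$ and for whom $j$ is the first index with $x^*\succ_iq_i^j$.

\begin{claim}
For $0\le j\le r$, we have $\E|N_j|\le r\ell_j\,\E[\app_s(y_j)]$. Moreover, $\E|O_0|\le n/\ell_0$, and $\E|O_j|\le\E|N_{j-1}|/\ell_j$ for $1\le j\le r$.
\end{claim}

\begin{proof}
For $i\in Y$ and $B\sim\Lambda(Y,\ell_j)$, let $f(i,Y)$ be the probability that $i$ approves some member of $B$, and let $g(i,Y)$ be the probability that $x^*\succ_iB$. An agent who approves some member of $B$ approves a random entry with probability at least $1/\ell_j$. Together with Lemma~\ref{lem:lottery}, this gives
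\begin{equation}\label{eq:sample}
\sum_{i\in Y_j}f(i,Y_j)\le\ell_j\,\E[\app_s(y_j)\mid Y_j],\qquad\sum_{i\in Y_j}g(i,Y_j)\le|Y_j|/\ell_j .
\end{equation}
Since $Y_0=\N$, the statements for $j=0$ follow.

Let $j\ge1$, and condition on everything before iteration $j$. Then $N_{j-1}$ is fixed, and $Y_j$ is a subset of it that contains each member independently with probability $1/(r+1)$. For $Y\subseteq N_{j-1}$ and $i\in N_{j-1}\setminus Y$, we thus have $\Pr[Y_j=Y]=r\cdot\Pr[Y_j=Y\cup\{i\}]$. Summing over all such pairs shows that, for any function $h$,
\begin{equation}\label{eq:identity}
\E\Bigl[\sum_{i\in N_{j-1}\setminus Y_j}h(i,Y_j\cup\{i\})\Bigr]=r\cdot\E\Bigl[\sum_{i\in Y_j}h(i,Y_j)\Bigr].
\end{equation}

We have $N_j\subseteq N_{j-1}\setminus Y_j$. Given the selection, an agent $i\in N_{j-1}\setminus Y_j$ belongs to $N_j$ with probability $f(i,Y_j\cup\{i\})$. So \eqref{eq:identity} with $h=f$ and \eqref{eq:sample} give the bound on $\E|N_j|$.

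An agent $i\in O_j$ approves $x^*$ and has $q_i^{j-1}\succeq_ix^*$, so she belongs to $N_{j-1}\setminus Y_j$. She must also prefer $x^*$ to all members of the committee drawn for her in line~\ref{line:impute}. So \eqref{eq:identity} with $h=g$ and \eqref{eq:sample} give $\E|O_j|\le r\,\E|Y_j|/\ell_j\le|N_{j-1}|/\ell_j$. Removing the conditioning completes the proof.
\end{proof}

Every agent belongs to $M_r$ with probability $(1-\frac1{r+1})^r\ge1/e$. An agent of $M_r$ who approves $x^*$ belongs to $N_r$ or to some $O_j$. Since $\ell_{r+1}=1$ and $\ell_j/\ell_{j+1}=k_s$, the claim yields
\[
\frac{\app_s(x^*)}e\le\frac n{\ell_0}+\sum_{j=0}^r\frac{\E|N_j|}{\ell_{j+1}}
\le\frac n{k_s^{r+1}}+r(r+1)\,k_s\,\E[\app_s(y)\mid s].
\]
We have $2^{-s}\tau\,\app_s(y)\le\SW(y)$ and $n2^{-s}\le k_s^{r+2}$. Hence
\begin{equation}\label{eq:scale}
2^{-s}\tau\,\app_s(x^*)\le e\,k_s\bigl(\tau+r(r+1)\,\E[\SW(y)\mid s]\bigr).
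\end{equation}

Every $z\in[0,\tau]$ satisfies $z\le\tau/n+\sum_{s=1}^{\lceil\log n\rceil}2^{-s}\tau\cdot\mathbf 1[z\ge2^{-s}\tau]$. Apply this to each $u_i(x^*)$ and sum \eqref{eq:scale} over $s$. As $s$ is drawn with probability $k_s/Z$, we get
\[
U(x^*)\le(1+eZ)\,\vmax+e\,r(r+1)Z\cdot\E[\SW(y)],
\]
which also holds when $\tau=0$. By Lemma~\ref{lem:cal}, the mechanism is $(O(r^2Z),O(Z))$-efficient, and Lemma~\ref{lem:mix} finishes the proof.
\end{proof}

Since the bound does not involve $m$, it applies to combinatorial problems as well. In the graph problems of \citet{ABFV24}, the agents are the nodes of a graph and rank their neighbors. The edge $\{i,j\}$ has weight $v_i(j)+v_j(i)$, and a query reveals one value $v_i(j)$. The goal is a heaviest member of a given family of subgraphs.

\begin{corollary}
For any family of subgraphs of maximum degree at most $d$, there is a randomized one-query mechanism with distortion $O(d\log^3n)$. It need not run in polynomial time.
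\end{corollary}
\begin{proof}
Take the subgraphs as the alternatives. Let the value of $i$ for a subgraph be her value for her favorite neighbor in it, or $0$ if she has none. A consistent ranking is known, and one query reveals any such value. The weight of a subgraph is between $1$ and $d$ times its welfare, so Theorem~\ref{thm:rounds-upper} gives the bound.
\end{proof}

\subsection{Lower Bounds}

Both lower bounds use one construction. The optimal alternative is a word of length $r+1$, and each round reveals only one more letter.

Let $q$ be a prime and let $1\le d<q$. For $j=1,\dots,r+1$, let $\Sigma_j\subseteq\F_q$, and let $\mathcal P_j$ be an arbitrarily ordered set of polynomials over $\F_q$ of degree at most $d$ that take values in $\Sigma_j$. The agents and alternatives are
\[
\N=\F_q\times\Sigma_1\times\dots\times\Sigma_{r+1},\qquad\A=\mathcal P_1\times\dots\times\mathcal P_{r+1}.
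\]
For an alternative $y$, write $y_{\le j}=(y_1,\dots,y_j)$. The agent $(z,a_1,\dots,a_{r+1})$ \emph{follows} $y_{\le j}$ if $y_t(z)=a_t$ for all $t\le j$. Each alternative is followed by exactly one agent for each $z\in\F_q$. An agent ranks first the alternatives that she follows, in increasing lexicographic order, and then all the others in a fixed order.

The values are specified by a \emph{target} $x\in\A$ and by \emph{depths} $\kappa_i\in\{0,\dots,r+1\}$, such that each agent $i$ follows $x_{\le\kappa_i}$. We set $v_i(y)=1$ if $i$ follows $y$ and one of the following holds:
\begin{itemize}
\item $y_{\le\kappa_i}$ is lexicographically strictly smaller than $x_{\le\kappa_i}$;
\item $\kappa_i=r+1$ and $y=x$.
\end{itemize}
All other values are $0$. The alternatives of value $1$ form a prefix of each ranking, so the values are consistent with the rankings. To reach larger $n$ or $m$, we add agents whose values are all $0$, and alternatives of value $0$ at the bottom of all rankings.

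For $j\le r$, the \emph{$j$-answer} to a query $(i,y)$ is the value that $v_i(y)$ would take if $\kappa_i$ were replaced by $\min\{\kappa_i,j\}$. It depends on the target and the depths only through $x_{\le j}$ and $\min\{\kappa_i,j\}$.

\begin{lemma}\label{lem:words}
\emph{(a)} We have $\SW(x)=|\{i:\kappa_i=r+1\}|$, and $\SW(y)\le d$ for every $y\ne x$.
\emph{(b)} If $\kappa_i\le j$ or $y_j\ne x_j$, then the $j$-answer to $(i,y)$ equals $v_i(y)$.
\end{lemma}
\begin{proof}
(a) The first statement is immediate. Let $t$ be the first position at which $y$ and $x$ differ. An agent $i=(z,a_1,\dots,a_{r+1})$ with $v_i(y)=1$ has $\kappa_i\ge t$, so $y_t(z)=a_t=x_t(z)$. This holds for at most $d$ choices of $z$, and each gives one agent who follows $y$.

(b) If $\kappa_i\le j$, nothing changes. Otherwise $y_j\ne x_j$, so $y\ne x$ and the lexicographic comparison is decided within the first $j$ positions.
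\end{proof}

\begin{theorem}\label{thm:rand-lower}
Let $r,\gamma\ge1$ be integers. Every randomized mechanism with $r$ rounds and at most $n^\gamma$ queries per agent has distortion $\Omega(n^{1/(r+2)}/(\gamma r))$, even with values in $\{0,1\}$ and $m=n^{O(\gamma r)}$ alternatives.
\end{theorem}

\begin{proof}
Let $d=2(r+2)(\gamma+2)$. We may assume that $n^{1/(r+2)}>2d$, as otherwise the bound is trivial. By Bertrand's postulate, there is a prime $q$ with $n^{1/(r+2)}/2\le q\le n^{1/(r+2)}$. Then $d<q$ and $n\le q^{2(r+2)}$, so $q^d\ge n^{\gamma+2}$. Let every $\Sigma_j$ be $\F_q$, and let every $\mathcal P_j$ contain all $q^{d+1}$ polynomials of degree at most $d$. This uses $q^{r+2}\le n$ agents and at most $n^{d+1}$ alternatives.

Draw the target $x$ uniformly, and give each agent the largest possible depth. Then $\SW(x)=q$, and $\min\{\kappa_i,j\}$ is determined by $x_{\le j}$. So all $j$-answers are determined by $x_{\le j}$.

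Fix the random bits of the mechanism. Consider a simulated execution in which the queries of round $j$ receive their $j$-answers; if the answers ever become inconsistent with the rankings, it ends with a fixed output. Its queries in round $j$ are determined by $x_{\le j-1}$. So the probability that one of them, $(i,y)$, has $y_j=x_j$ is at most $n^{\gamma+1}/q^{d+1}$. If this happens in no round, then the real execution coincides with the simulated one, by Lemma~\ref{lem:words}(b) and induction on the rounds. The simulated output is determined by $x_{\le r}$, so it equals $x$ with probability at most $q^{-(d+1)}$.

The real output therefore equals $x$ with probability at most $(rn^{\gamma+1}+1)/q^{d+1}\le1/q$, where we used $r<n$. By Lemma~\ref{lem:words}(a), its expected welfare is at most $d+1$. Hence the distortion is at least $q/(d+1)$.
\end{proof}

Against a deterministic mechanism, the last letter needs only two options, and the other letters can come from much smaller alphabets.

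\begin{theorem}\label{thm:det-lower}
Let $r,\lambda\ge1$, and let $q$ be a prime with $n\ge2q^{r+1}$ and $m\ge2(4r\lambda q)^r$. Every deterministic $\lambda$-query mechanism with $r$ rounds has distortion at least $q/(2\lceil\log_q(4r\lambda)\rceil)$, even with values in $\{0,1\}$.
\end{theorem}

\begin{proof}
Let $t=4r\lambda$ and $d=\lceil\log_qt\rceil$. We may assume that $d<q$. Choose $t$ distinct polynomials of degree at most $d$ with constant term $0$. For $j\le r$, let $\Sigma_j=\F_q$, and let $\mathcal P_j$ consist of the $tq$ polynomials obtained by adding a constant to one of them. For all $z,a\in\F_q$, exactly $t$ members of $\mathcal P_j$ map $z$ to $a$. Let $\Sigma_{r+1}=\{0,1\}$, and let $\mathcal P_{r+1}$ consist of the constants $0$ and $1$. This uses $2q^{r+1}$ agents and $2(tq)^r$ alternatives.

We fix the target and the depths as the mechanism runs. Let $G_0$ be the set of these $2q^{r+1}$ agents. Before round $j$, we will have fixed $x_{\le j-1}$, a set $G_{j-1}$ of agents who follow it, and the depths of all other agents. The members of $G_{j-1}$ will receive depth at least $j-1$.

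Consider the queries of round $j$. Call $f\in\mathcal P_j$ \emph{safe} for an agent $i=(z,a_1,\dots,a_{r+1})\in G_{j-1}$ if $f(z)=a_j$ and no query $(i,y)$ of this round has $y_j=f$. Each such agent has at least $t-\lambda$ safe polynomials. So some $f$ is safe for a set $G_j\subseteq G_{j-1}$ with
\[
|G_j|\ge\frac{t-\lambda}{tq}\,|G_{j-1}|=\Bigl(1-\frac1{4r}\Bigr)\frac{|G_{j-1}|}q .
\]
Set $x_j=f$, give depth $j-1$ to the agents of $G_{j-1}\setminus G_j$, and reply with the $j$-answers, which are now determined. By Lemma~\ref{lem:words}(b), these replies are correct whatever we decide later.

After round $r$, we have $|G_r|\ge2q(1-\frac1{4r})^r\ge3q/2$. For each of the two choices of the last coordinate, only $q$ agents follow $x_{\le r}$. So each choice occurs at least $q/2$ times in $G_r$. Choose $x_{r+1}$ so that $x$ differs from the output of the mechanism. Give depth $r+1$ to the members of $G_r$ who follow $x$, and depth $r$ to its other members. By Lemma~\ref{lem:words}(a), $\SW(x)\ge q/2$, while the output has welfare at most $d$.
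\end{proof}

For example, take $r=1$ and $n=m$. Even with $\sqrt m$ queries per agent, a deterministic non-adaptive mechanism has distortion $\Omega(\sqrt m)$, which \citet{ABFV24} achieve with two.

\subsection{Putting the Bounds Together}

It remains to give a deterministic upper bound. Its dependence on the number of queries is due to \citet{ES25}; we include a short proof only to count the rounds.

We use the approximately stable committees of \citet{JMW20}. Given non-negative weights on the agents with total $W$, and an integer $\ell\ge1$, there is an $\ell$-committee $B$ such that, for every $x$, the agents with $x\succ_iB$ have total weight at most $16W/\ell$. We call such a committee \emph{stable} for these weights. The weighted statement follows from the unweighted one by replicating agents and approximating real weights by rational ones.

\begin{lemma}\label{lem:det-upper}
For every $r\ge1$, there is a deterministic $(r+1)$-query mechanism with $r$ rounds and distortion $O(r\min\{n^{1/(r+1)},m^{1/r}\})$.
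\end{lemma}
\begin{proof}
Let $k=\lceil\min\{n^{1/(r+1)},m^{1/r}\}\rceil$. If $m\le k^r$, let $B_1=\A$. Otherwise $n\le k^{r+1}$, and we let $B_1$ be a $k^r$-committee that is stable for unit weights. In both cases, at most $16k$ agents have $x^*\succ_iB_1$. In round $j$, query each agent $i$ for her value $a_i^j$ for her favorite in $B_j$. If $j<r$, let $B_{j+1}$ be a $k^{r-j}$-committee that is stable for the weights $a_i^j$. In round $1$, also query each agent about her overall favorite. Return an alternative with the largest sum of revealed values, and call this sum $V$.

We have $\vmax\le V$ and $\sum_ia_i^j\le k^{r+1-j}V$. Group the agents by the first $j$ with $x^*\succ_iB_j$. The group with $j=1$ contributes at most $16kV$ to $\OPT$. In a group with $j\ge2$, we have $v_i(x^*)\le a_i^{j-1}$, so by stability the group contributes at most $16kV$. The agents with no such $j$ contribute at most $\sum_ia_i^r\le kV$. Thus $\OPT\le(16r+1)kV$.
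\end{proof}

\begin{corollary}\label{cor:table}
The bounds in Table~\ref{tab} hold for every constant $r\ge1$. Moreover, for randomized mechanisms with between $1$ and $n^{O(1)}$ queries per agent, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for distortion $(\log n)^{O(1)}$ in the worst case over $m$.
\end{corollary}
\begin{proof}
The randomized statements follow from Theorems~\ref{thm:rounds-upper} and~\ref{thm:rand-lower}, and the deterministic upper bounds from Lemma~\ref{lem:det-upper}. For the deterministic lower bounds, apply Theorem~\ref{thm:det-lower} with the largest prime $q$ that is at most $\min\{(n/2)^{1/(r+1)},(m/2)^{1/r}/(4r\lambda)\}$. If there is none, the bounds are trivial; otherwise $q$ is at least half of this minimum. In the second row, take $m$ to be a large enough polynomial in $n$ that the first term is the minimum. In both rows, $\log_q(4r\lambda)=O(1)$.
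\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}

One question per agent is enough for polylogarithmic distortion in general social choice, provided that the questions are random and informed by the answers of others. With few rounds, the worst-case distortion is polynomial in $n$, and polynomially many extra questions do not change its exponent once we randomize.

Two gaps remain. First, with unlimited rounds, we have only located the optimal one-query distortion between $\log m/\log\log m$ and its square. By Theorem~\ref{thm:upper}, the smaller bound is achievable on instances where $\OPT$ exceeds a large constant times $(\log m/\log\log m)^2\,\vmax$. The open case is therefore the one where the optimum is worth only a few large individual values. Second, our randomized bounds for $r$ rounds are tight in terms of $n$, but we do not know the right dependence on $m$ when the agents far outnumber the alternatives.

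\end{document}
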